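\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathsf{E}}
\newcommand{\tp}{\mathsf{T}}

\title{Critical data size of the minimal model of unsupervised learning without replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restricted Boltzmann machine that samples its weights from the posterior
begins to learn planted features only beyond a critical data size. Hou, Wong
and Huang found this size for two correlated hidden units by deriving and
linearizing sixteen replica-symmetric saddle-point equations. Here, we give a
short rigorous proof of their formula that uses no replica trick and no
saddle-point equations. The hidden units of the learner interact only through a
nonnegative penalty, which reduces the problem to two moments of a single-unit
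partition function. We show that all overlaps vanish up to the critical size,
that the planted features are partially learned at every larger size, and that
the onset is continuous. The argument is the same for any finite number of
hidden units. It therefore also proves that, for uncorrelated features, the
critical size does not depend on this number.
\end{abstract}

\section{Introduction}

Unsupervised learning looks for structure in data that carry no labels, and a
basic question is how much data this takes. The restricted Boltzmann machine
(RBM) is simple enough to allow an exact answer. A teacher RBM with $N$ visible
neurons generates $\alpha N$ samples at inverse temperature $\beta$, and a
student RBM tries to infer the teacher's weights from them. With one hidden
unit, mean-field calculations place the onset of learning at
$\alpha=\beta^{-4}$~\cite{HT,H17}. Barra \emph{et al.}~\cite{Barra} conjectured
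that the same holds for any finite number of uncorrelated hidden units.

Hou, Wong and Huang~\cite{HWH} introduced a minimal model with two hidden units,
whose planted features have a correlation $q$ that the student does not know.
Their main result is the critical data density
\begin{equation}\label{hwh}
\alpha_c=\frac{\beta^{-4}}{1+q\tanh(\beta^2q)+|q+\tanh(\beta^2q)|}.
\end{equation}
Th\'eriault, Tosello and Tantari~\cite{TTT} extended it to any finite number of
hidden units, expressing $\alpha_c$ through the largest eigenvalue of a matrix.
These are the closest earlier works. Both compute a replicated partition
function, assume replica symmetry, send the number of replicas to zero, derive
the saddle-point equations, and identify the transition with the linear
instability of the trivial solution. The rigorous results we know of concern
neighbouring problems. Ref.~\cite{XKZ} treats maximum-likelihood training on
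spiked covariance data, and Refs.~\cite{CCM,GKKZ,CI} give variational formulas
for mismatched inference and spin glasses with Mattis interactions.

Here, we prove directly that the posterior has its transition at~(\ref{hwh}),
without computing the free energy of the ordered phase. The student's units are
coupled only by the normalization of the likelihood, as noted in~\cite{TTT}. We
use the fact that this coupling has a sign, so that the student's partition
function is at most a power of the single-unit one. Below $\alpha_c$, the first
moment of the latter excludes learning. Above $\alpha_c$, a small bias of one
unit toward the signal gains more energy than it costs entropy. No result of
\cite{HWH} or \cite{TTT} is used. Besides the Hoeffding and Efron--Stein
inequalities~\cite{BLM}, the only outside ingredient is a general convexity
property of Gaussian integrals due to Chen~\cite{Chen}.

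\section{Model definition and moment methods}

\subsection{Minimal model and its extension}

An RBM with feature vectors $x^1,\dots,x^P\in\{\pm1\}^N$ gives a visible
configuration $s\in\{\pm1\}^N$ the probability
\begin{equation}\label{rbm}
\frac{1}{\mathcal Z}\prod_{\mu=1}^P\cosh\Big(\frac{\beta}{\sqrt N}\,x^\mu\cdot s\Big).
\end{equation}
The teacher is such a machine with $K$ features $\xi^1,\dots,\xi^K$, the columns
of a matrix $\Xi$. We assume only that $\hat Q=\Xi^\tp\Xi/N$ converges in
probability to a fixed matrix $Q$. The teacher draws $M=\lfloor\alpha N\rfloor$
independent samples $\sigma^a$, the rows of a matrix $\sigma$. The student has
$P$ hidden units, the same $\beta>0$, and a uniform prior. The minimal model is
the case $K=P=2$, $Q_{12}=q$.

Let $R(x,y)=x\cdot y/N$, and let $\Av$ denote a uniform average over spins.
Summing~(\ref{rbm}) over $s$ and using $\ln\cosh y=y^2/2+O(y^4)$ gives
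$\mathcal Z=2^N\exp(P\beta^2/2+\phi_P+O(1/N))$, where
\[
\phi_P=\ln\Av_{g\in\{\pm1\}^P}\exp\Big(\beta^2\sum_{\mu<\nu}R(x^\mu,x^\nu)\,g_\mu g_\nu\Big).
\]
Averaging over $g_P$ produces a hyperbolic cosine, and $1\le\cosh y\le e^{|y|}$.
Hence, with $\phi_0=0$,
\begin{equation}\label{pen}
0\le\phi_P-\phi_{P-1}\le\beta^2\sum_{\mu<P}|R(x^\mu,x^P)|.
\end{equation}
Up to a factor bounded above and below uniformly in $N$, the posterior is
\begin{equation}\label{post}
\frac1\Omega\,e^{-M\phi_P}\prod_{a,\mu}\cosh\Big(\frac{\beta}{\sqrt N}\,x^\mu\cdot\sigma^a\Big),
\end{equation}
with $\Omega$ the normalization. For $P=2$ this is the measure studied
in~\cite{HWH}. We measure learning by
\[
t(x)=\max_k|R(x,\xi^k)|,\qquad T=\max_\mu t(x^\mu).
\]
An event is called \emph{negligible} if, for some $c>0$, its posterior
probability is at most $e^{-cN}$ with probability tending to one. Bounded
factors do not affect this notion, so we work with~(\ref{post}).

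Let $\Gamma=\E hh^\tp$, where $h\in\{\pm1\}^K$ has probability proportional to
$\exp(\beta^2h^\tp Qh/2)$. The eigenvalues of $\Gamma Q$ are real and
nonnegative. Following~\cite{TTT}, define
\begin{equation}\label{ac}
\lambda=\lambda_{\max}(\Gamma Q),\qquad \alpha_c=\frac1{\beta^4\lambda}.
\end{equation}
Given the other spins, $h_k$ has mean $\tanh(\beta^2w)$, where
$w=\sum_{l\ne k}Q_{kl}h_l$. Therefore
\begin{equation}\label{diag}
(\Gamma Q)_{kk}=1+\E[w\tanh(\beta^2w)]\ge1 .
\end{equation}
Taking the trace shows that $\lambda\ge1$, that is, $\alpha_c\beta^4\le1$.

\subsection{Gaussian form of the posterior probability}

We first restore the teacher's hidden activities, the rows of a matrix
$H\in\{\pm1\}^{M\times K}$. Given $\Xi$, these rows are independent, with
probability proportional to $\exp(\beta^2h^\tp\hat Qh/2+O(1/N))$. Thus
$\hat\Gamma=H^\tp H/M\to\Gamma$ in probability. Given $H$ and $\Xi$, the entries
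of $\sigma$ are independent with means $\tanh S_{ai}$, where
\[
S=\frac{\beta}{\sqrt N}H\Xi^\tp .
\]
We condition on $H$ and $\Xi$. Passing to almost surely convergent subsequences,
we may treat them as deterministic, with $\hat Q\to Q$ and $\hat\Gamma\to\Gamma$.
The positive constants $c,C$ below do not depend on the subsequence. The
operator norm of $S$ satisfies
\begin{equation}\label{norm}
\|S\|^2=\beta^2M\lambda_{\max}(\hat\Gamma\hat Q)=\beta^2M(\lambda+o(1)).
\end{equation}

We restore the student's hidden activities as well. A \emph{state} of one unit is
a pair $\omega=(g,x)\in\{\pm1\}^M\times\{\pm1\}^N$. For an $M\times N$ matrix $Y$, put
\[
X_\omega=\frac{\beta}{\sqrt N}\,gx^\tp,\qquad
\ell_Y(\omega)=e^{Y\cdot X_\omega-\beta^2M/2},\qquad
Z_P(Y)=\Av\Big[e^{-M\phi_P}\prod_{\mu=1}^P\ell_Y(\omega^\mu)\Big],
\]
where the dot is the entrywise inner product. We write $z=Z_1$, and $Z_P(Y;B)$
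for the same average restricted to an event $B$. The posterior probability of
$B$ is $Z_P(\sigma;B)/Z_P(\sigma)$.

Let $W$ be an $M\times N$ matrix of independent standard Gaussians, and set
\[
\Psi_P(U)=\E\ln Z_P(U+W),\qquad\psi=\Psi_1 .
\]
Since $X_\omega\cdot X_\omega=\beta^2M$,
\begin{equation}\label{mom}
\E\,\ell_{U+W}(\omega)=e^{U\cdot X_\omega},\qquad
\E\,\ell_W(\omega)\ell_W(\omega')=e^{X_\omega\cdot X_{\omega'}} .
\end{equation}
Thus $\psi(0)\le0$ by Jensen's inequality. The sign in~(\ref{pen}) then gives
\begin{equation}\label{dom}
Z_P\le zZ_{P-1}\le z^P,\qquad\Psi_P(0)\le\Psi_{P-1}(0)\le0 .
\end{equation}
The function $\Psi_P$ is convex, and invariant under permutations and sign
changes of rows and of columns. In particular it is even, so $\Psi_P(sU)$ is
nondecreasing in $s\ge0$.

The binary data can be replaced by $S+W$. This is Lindeberg's argument, used for
spin glasses in~\cite{CH} and for inference in~\cite{KXZ,GKKZ}.

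\begin{lemma}\label{L1}
Let $f(Y)=\ln\sum_jw_je^{Y\cdot A_j}$ be a finite sum, with $w_j>0$ and all
entries of the $A_j$ uniformly $O(N^{-1/2})$. Then $f(\sigma)$ and $f(W)$ have
variance $O(N)$, and $\E f(\sigma)=\E f(S+W)+O(\sqrt N)$.
\end{lemma}

\begin{proof}
For $n\le3$, the $n$th derivative of $f$ in one entry is a cumulant of that entry
of $A_j$, so it is $O(N^{-n/2})$. The variance bounds follow from the
Efron--Stein inequality. The variables $\sigma_{ai}$ and $S_{ai}+W_{ai}$ have
means differing by $O(N^{-3/2})$, second moments differing by $O(N^{-1})$, and
bounded third absolute moments. By Taylor expansion at zero, swapping one for
the other changes $\E f$ by $O(N^{-3/2})$. There are $MN$ swaps.
\end{proof}

Consequently, an event $B$ is negligible as soon as
\begin{equation}\label{crit}
\E\ln Z_P(S+W;B)\le\Psi_P(S)-cN\qquad\text{for large }N.
\end{equation}
The same holds for events involving two independent posterior samples, with
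$Z_P^2$ and $2\Psi_P$ in place of $Z_P$ and $\Psi_P$.

\subsection{Moment theory of the model}

Three estimates are needed, and we prove them in Appendices~\ref{A}--\ref{C}.
The first is the first moment of a single unit.

\begin{lemma}\label{L2}
Let $\delta=\max(\alpha-\alpha_c,0)$. There are $c,C>0$, independent of $\alpha$
and $\eta$, such that for all $\eta\ge0$
\[
\E\,z(S+W;\,t(x)\ge\eta)\le\exp\big((C\delta-c\eta^4)N+o(N)\big).
\]
\end{lemma}

The second comes from the second moment of a single unit. Write
$D_\eta=\Av[\ell_W(\omega)\ell_W(\omega');\,|R(x,x')|\ge\eta]$.

\begin{lemma}\label{L3}
Suppose $\alpha\beta^4\le1$.
\begin{itemize}
\item[(a)] $\psi(0)=o(N)$, and $\E D_\eta\le e^{-c\eta^4N+o(N)}$.
\item[(b)] If $U$ is deterministic with entries $O(N^{-1/2})$, and
$\beta\|U\|/\sqrt N\to\theta>1$, then $\psi(U)\ge cN$ for large $N$.
\end{itemize}
\end{lemma}

The third says that a gain made by one unit is not lost by adding the others.
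Let $J$ be the $M\times N$ matrix with all entries $\beta/\sqrt N$.

\begin{lemma}\label{L4}
\begin{itemize}
\item[(a)] If $\alpha\beta^4\le1$, then
$\Psi_P(U)\ge\psi(U)-o(N)\ge-o(N)$, uniformly in $U$.
\item[(b)] For every $\alpha$, $\Psi_P(S)\ge\Psi_P(0)+\psi(J)-o(N)$.
\end{itemize}
\end{lemma}

\section{Results and discussion}

\begin{theorem}\label{main}
Fix $\beta>0$, $K,P\ge1$ and $Q$, and let $\alpha_c$ be given by~(\ref{ac}).
\begin{itemize}
\item[(i)] \emph{Random-guess phase.} Let $\alpha\le\alpha_c$ and $\eta>0$. Then
$\{T\ge\eta\}$ is negligible. So is the event that two of the $2P$ feature
vectors in two independent posterior samples have $|R|\ge\eta$. Moreover,
$N^{-1}\ln\Omega\to P(\ln2+\alpha\beta^2/2)$ in probability.
\item[(ii)] \emph{Symmetry-broken phase.} For every $\alpha>\alpha_c$ there is
$\eta>0$ such that $\{T\le\eta\}$ is negligible.
\item[(iii)] \emph{Continuous onset.} For every $\eta>0$ there is $\delta_0>0$
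such that $\{T\ge\eta\}$ is negligible whenever $\alpha\le\alpha_c+\delta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (iii). By~(\ref{dom}),
\[
Z_P(Y;T\ge\eta)\le P\,z(Y;t(x)\ge\eta)\,z(Y)^{P-1}.
\]
Jensen's inequality and Lemma~\ref{L2}, used at $\eta$ and at $0$, give
\[
\E\ln Z_P(S+W;T\ge\eta)\le(C\delta-c\eta^4)N+o(N).
\]
On the other hand, $\Psi_P(S)\ge-C\delta N-o(N)$. For $\alpha\le\alpha_c$ this is
Lemma~\ref{L4}(a), since $\alpha_c\beta^4\le1$. For $\alpha>\alpha_c$, discard
the rows beyond the first $\lfloor\alpha_cN\rfloor$ and apply the same lemma.
After the average over hidden activities, each discarded row contributed a
product of hyperbolic cosines times $e^{-P\beta^2/2-\phi_P}\ge e^{-P^2\beta^2/2}$.
Thus~(\ref{crit}) holds when $\delta$ is small compared with $\eta^4$. This
proves (iii) and the first claim of (i).

For the remaining claims, note that
$S\cdot X_\omega=\beta^2\sum_k(H^\tp g)_kR(x,\xi^k)$, so
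\begin{equation}\label{blind}
\ell_{S+W}(\omega)\le e^{\beta^2KM\,t(x)}\,\ell_W(\omega).
\end{equation}
Let $\alpha\le\alpha_c$. Consider the event that both samples have $T\le\eta'$
while a given pair of their feature vectors has $|R|\ge\eta$.
By~(\ref{blind}), its weight at $S+W$ is at most
$e^{C\eta'N}D_\eta\,z(W)^{2P-2}$. By Lemma~\ref{L3}(a), the expected logarithm
of this is at most $(C\eta'-c\eta^4)N+o(N)$. The event is therefore negligible
for small $\eta'$, and we already know that $\{T>\eta'\}$ is negligible. Finally,
$-o(N)\le\Psi_P(S)\le P\psi(S)\le o(N)$ and
$\Omega=2^{PN}e^{PM\beta^2/2}Z_P(\sigma)$, so Lemma~\ref{L1} completes (i).

For (ii), Eq.~(\ref{blind}) gives
$\E\ln Z_P(S+W;T\le\eta)\le\Psi_P(0)+C\eta N$. It is thus enough to show that
\begin{equation}\label{gain}
\Psi_P(S)\ge\Psi_P(0)+cN\qquad\text{for large }N.
\end{equation}
Suppose first that $\alpha\beta^4\le1$. By~(\ref{norm}),
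$\beta\|S\|/\sqrt N\to\sqrt{\alpha/\alpha_c}>1$. Lemmas~\ref{L3}(b)
and~\ref{L4}(a), together with $\Psi_P(0)\le0$, give~(\ref{gain}).

Suppose next that $\alpha\beta^4>1$. Let $z_b$ and $\psi_b$ refer to a single
student unit at inverse temperature $b=\alpha^{-1/4}$. Let
$Y=X_{\omega^*}+W$, with $\omega^*$ uniform and $X_{\omega^*}$ still defined with
$\beta$. Then $z$ is the density of $Y$ with respect to the law of $W$, and $z_b$
is another probability density. By sign invariance and the nonnegativity of
relative entropy,
\[
\psi(J)=\E\ln z(Y)\ge\E\ln z_b(Y)=\psi_b(J).
\]
Now $\alpha b^4=1$ and $b\|J\|/\sqrt N\to\beta\alpha^{1/4}>1$. Lemma~\ref{L3}(b),
applied with $b$ in place of $\beta$, gives $\psi_b(J)\ge cN$.
Lemma~\ref{L4}(b) then gives~(\ref{gain}).
\end{proof}

In the minimal model, $\Gamma_{12}=\tanh(\beta^2q)$, and both $\Gamma$ and $Q$
have eigenvectors $(1,\pm1)$. Hence
\[
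\lambda=(1+|q|)\big(1+|\tanh(\beta^2q)|\big)
=1+q\tanh(\beta^2q)+|q+\tanh(\beta^2q)|,
\]
and (\ref{ac}) is exactly~(\ref{hwh}). The stability matrix of~\cite{HWH} is
$\alpha\beta^4Q\Gamma$, so the instability found there is the true transition.
Part (i) says that all eight order parameters of that paper vanish up to
$\alpha_c$, and it recovers the free energy $\alpha\beta^2+\ln4$. The teacher
prior of~\cite{HWH} is exchangeable, and so are the student's units. Part (ii)
therefore shows that each of the four teacher--student overlaps has mean square
bounded away from zero above $\alpha_c$.

If $Q$ is the identity, then so is $\Gamma$, and $\alpha_c=\beta^{-4}$ for all
$K$ and $P$. This is the conjectured independence of the critical data size from
the number of hidden units~\cite{Barra,HWH}. For any other $Q$, the
inequality~(\ref{diag}) is strict for some $k$. Any correlation between the
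features thus strictly lowers the critical data size.

The theorem concerns the student with a uniform prior. For a student who knows
$q$, the replica calculation of~\cite{HH} gives the threshold
$\beta^{-4}\lambda^{-2}$, which is smaller when $q\ne0$.

\section{Summary}

We have proved that the minimal model starts to learn, continuously, at the data
density~(\ref{hwh}), and that the same holds at the density~(\ref{ac}) for any
finite numbers of teacher and student units. The replica calculation is replaced
by the comparison $Z_P\le z^P$ and two moments of $z$. The features enter the
threshold only through the operator norm of the signal $S$.

The argument locates the onset of learning, but it does not give the values of
the overlaps beyond it. We have not addressed the later transitions that break
permutation symmetry, which were located numerically in~\cite{HWH}, or the
unequal teacher and student temperatures considered in~\cite{TTT}.

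\appendix

\section{First moment of a single unit (Lemma~\ref{L2})}\label{A}

On any bounded interval, $\ln\cosh y\le y^2/2-c'y^4$ for some $c'>0$. Hence, if
$a,s>0$ and $as^2\le1$, there is $c>0$ with
\begin{equation}\label{quartic}
a\ln\cosh(sr)-r^2/2\le-cr^4,\qquad0\le r\le1 .
\end{equation}

By~(\ref{mom}) and an average over $g$,
\[
\E\,z(S+W;t(x)\ge\eta)=\Av_x\Big[\prod_a\cosh y_a;\ t(x)\ge\eta\Big],
\qquad y=\frac{\beta}{\sqrt N}Sx .
\]
Let $p$ be the orthogonal projection of $x$ on the span of the teacher's
features, and let $r=|p|/\sqrt N$. Then $t(x)\le r\le1$ and $Sx=Sp$. Put
$s=\beta^2\sqrt\lambda$, so that $\alpha_cs^2=1$. The concavity of
$u\mapsto\ln\cosh\sqrt u$ and Eq.~(\ref{norm}) give
\[
\sum_a\ln\cosh y_a\le M\ln\cosh\frac{|y|}{\sqrt M}\le\alpha N\ln\cosh(sr)+o(N).
\]
The vector $p$ is determined by the numbers $x\cdot\xi^k$, so it takes at most
$(N+1)^K$ values. A given value requires $x\cdot p=|p|^2$, which has probability
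at most $e^{-Nr^2/2}$ by Hoeffding's inequality. The expectation is therefore at most
\[
\exp\Big(N\max_{\eta\le r\le1}\big[\alpha\ln\cosh(sr)-r^2/2\big]+o(N)\Big).
\]
By~(\ref{quartic}) with $a=\alpha_c$, the maximum is at most
$\delta\ln\cosh s-c\eta^4$. \qed

\section{Second moment of a single unit (Lemma~\ref{L3})}\label{B}

We use the following result \cite[Theorem~1]{Chen}. \emph{If $F$ is convex and
$\E e^{sF(W)}<\infty$ for all $s>0$, then $\Phi(s)=s^{-1}\ln\E e^{sF(W)}$,
extended by $\Phi(0)=\E F(W)$, is convex.} We need it only for $s\ge0$ and
Lipschitz $F$. In that case Chen's proof is one line: the Bou\'e--Dupuis
formula~\cite{BD} writes $\Phi(s)$ as the supremum of the convex functions
$\E[F(B_1+s\int_0^1u)-\frac s2\int_0^1|u|^2]$ over drifts $u$ adapted to a
Brownian motion $B$.

For a probability measure $\nu$ on states, take $F(Y)=\ln\nu[\ell_Y]$, where
$\nu[\cdot]$ denotes the average. By~(\ref{mom}), $\Phi(1)=0$, so
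$\Phi(0)\ge-\Phi(2)$. That is,
\begin{equation}\label{chen}
\E\ln\nu[\ell_W]\ge-\tfrac12\ln(\nu\otimes\nu)\big[e^{X_\omega\cdot X_{\omega'}}\big].
\end{equation}
Schertzer~\cite{Sch} uses the same convexity to bound the variance of a free
energy by a second moment.

The right side is estimated by the usual high-temperature
computation~\cite{ALR}. Let $\rho$ be a product measure on states under which
every spin has mean at most $\epsilon$ in modulus. Under $\rho\otimes\rho$, the
products $g_ag_a'$ and $x_ix_i'$ are independent, with means in
$[0,\epsilon^2]$. Also $X_\omega\cdot X_{\omega'}=\beta^2R(x,x')\,g\cdot g'$.
On the event $|R(x,x')|=r$, the average over $g$ and $g'$ is thus at most
$[\cosh(\beta^2r)e^{\epsilon^2\beta^2r}]^M$. By Hoeffding's inequality, this
event has probability at most
$2e^{-N(r-\epsilon^2)_+^2/2}\le2e^{-Nr^2/2+N\epsilon^2r}$. Since
$\alpha\beta^4\le1$, Eq.~(\ref{quartic}) gives
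\begin{equation}\label{second}
(\rho\otimes\rho)\big[e^{X_\omega\cdot X_{\omega'}};\,|R(x,x')|=r\big]
\le2e^{N(C\epsilon^2r-cr^4)} .
\end{equation}
There are at most $N+1$ values of $r$, and
$\max_r(C\epsilon^2r-cr^4)=O(\epsilon^{8/3})$. If $\rho(A)\ge1/2$, then
$\rho(\cdot|A)\le2\rho$, and~(\ref{chen}) yields
\begin{equation}\label{cost}
\E\ln\rho[\ell_W|A]\ge-C\epsilon^{8/3}N-O(\ln N).
\end{equation}
Part (a) follows from~(\ref{second}) and~(\ref{cost}) with $\epsilon=0$ and $A$
the whole space.

For (b), choose top singular vectors, $Uu=\|U\|v$ and $U^\tp v=\|U\|u$, with
$|u|^2=|v|^2=N$. The rows and columns of $U$ have bounded length and $\|U\|$ is
of order $\sqrt N$. By Cauchy--Schwarz, the entries of $u$ and $v$ are therefore
bounded. For small $\epsilon$, let $\rho$ be the product measure under which $x$
and $g$ have means $\epsilon u$ and $\epsilon v$. Its density with respect to
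the uniform measure is
\[
d(\omega)=\prod_i(1+\epsilon u_ix_i)\prod_a(1+\epsilon v_ag_a).
\]
With $\Delta(\omega)=U\cdot X_\omega-\ln d(\omega)$, we have
$z(U+W)=\rho[e^\Delta\ell_W]$. A spin of mean $m$ has relative entropy
$m^2/2+O(m^4)$, so
\[
\rho[\Delta]=\epsilon^2\beta\|U\|\sqrt N-\epsilon^2N+O(\epsilon^4N).
\]
Flipping one spin changes $\Delta$ by $O(1)$, so its variance under $\rho$ is
$O(N)$. Hence $A=\{\Delta\ge\rho[\Delta]-C\sqrt N\}$ has $\rho(A)\ge1/2$ for a
suitable $C$. Restrict the average to $A$, and apply~(\ref{cost}) with $\epsilon$
multiplied by the bound on the entries of $u$ and $v$. This gives
\[
\psi(U)\ge N\big[(\theta-1)\epsilon^2-C\epsilon^{8/3}\big]-o(N),
\]
and the bracket is positive for small $\epsilon$. \qed

\section{Adding the other hidden units (Lemma~\ref{L4})}\label{C}

Write $\langle\cdot\rangle_Y$ for the single-unit Gibbs average, with weight
$\ell_Y/z(Y)$.

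For (a), let $\kappa=\langle R(x,x')^2\rangle_W$, with $x$ and $x'$ independent
samples. Then $\kappa\le\eta^2+D_\eta/z(W)^2$ for every $\eta>0$. By
Lemmas~\ref{L1} and~\ref{L3}(a), $\ln z(W)=o(N)$ in probability, while $D_\eta$
is exponentially small with probability tending to one. Thus $\kappa\to0$ in
probability, and $\kappa\le1$. The matrix $\Sigma=\langle xx^\tp\rangle_W$ has
Frobenius norm $N\sqrt\kappa$, so for every $y\in\{\pm1\}^N$
\[
\langle R(x,y)^2\rangle_W=y^\tp\Sigma y/N^2\le\sqrt\kappa .
\]
Draw the first unit from $\langle\cdot\rangle_{U+W}$ and the others
independently from $\langle\cdot\rangle_W$. Every pair of units contains one of
the latter kind, so~(\ref{pen}) and Jensen's inequality give
\[
\ln Z_P(U+W)\ge\ln z(U+W)+(P-1)\big[\ln z(W)+U\cdot\langle X_\omega\rangle_W\big]
-P^2\beta^2M\kappa^{1/4}.
\]
The matrix $\langle X_\omega\rangle_W$ is odd in $W$, so it has mean zero.
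Taking expectations proves (a), because $\psi(U)\ge\psi(0)=o(N)$.

For (b), multiply row $a$ of $S$ by $H_{a1}$ and column $i$ by $\xi_i^1$, and
then average over all permutations of rows and of columns. The result is
$\gamma_NJ$, where $\gamma_N=(\hat\Gamma\hat Q)_{11}$ has a limit at least $1$
by~(\ref{diag}). Convexity and invariance give $\Psi_P(S)\ge\Psi_P(\gamma_NJ)$.
The function $s\mapsto\Psi_P(sJ)$ is nondecreasing for $s\ge0$ and
$O(N)$-Lipschitz, so
\[
\Psi_P(S)\ge\Psi_P(J)-o(N).
\]

Now let $Y=X_{\omega^*}+W$ with $\omega^*=(g^*,x^*)$ uniform, so that
$\Psi_P(J)=\E\ln Z_P(Y)$. Single out the last unit by writing
\[
Z_P(Y)=z(Y)\,\langle V(Y,x)\rangle_Y,\qquad
V(Y,x)=\Av\Big[e^{-M\phi_P(x^1,\dots,x^{P-1},x)}\prod_{\mu<P}\ell_Y(\omega^\mu)\Big].
\]
By Bayes' rule, $\langle\cdot\rangle_Y$ is the conditional law of $\omega^*$
given $Y$. This is Nishimori's identity~\cite{Nish}. With Jensen's inequality it gives
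\[
\Psi_P(J)\ge\psi(J)+\E\ln V(Y,x^*).
\]
We have $|X_{\omega^*}\cdot X_\omega|\le\beta^2M|R(x,x^*)|$. Together
with~(\ref{pen}), this shows that $V(Y,x^*)/Z_{P-1}(W)$ is at least the average of
\[
\exp\Big(-2\beta^2M\sum_{\mu<P}|R(x^\mu,x^*)|\Big)
\]
under the Gibbs measure of $Z_{P-1}(W)$. That measure is independent of $x^*$,
so each $|R(x^\mu,x^*)|$ has mean at most $N^{-1/2}$. Jensen's inequality
and~(\ref{dom}) finally give
\[
\E\ln V(Y,x^*)\ge\Psi_{P-1}(0)-O(\sqrt N)\ge\Psi_P(0)-O(\sqrt N),
\]
which proves (b). \qed

\end{document}
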